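# Screening Two-Stage Trials with Gaussian Priors: A Tight Approximation Lower Bound under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage trials of Cortes-Gomez, Raman, Singh and Wilder, a prior determines which of $n$ arms share a second-stage budget $s$. The aim is to maximize the expected lower confidence bound, or certificate, reported at the end. Their greedy rule comes with the ratio $1-1/e$, and their matching lower bound uses discrete priors that encode set systems. We determine how far the ratio can be improved for Gaussian priors, when the certificate includes a union bound over the retained arms.

Our main result assumes Gaussian outcomes and the randomized Exponential Time Hypothesis (ETH). For some $c_0>0$, no polynomial-time algorithm achieves ratio $1-c_0/\log k^*$, where $k^*$ is the optimal number of retained arms. Moreover, ratio $1-\epsilon$ requires time $(ns)^{2^{\Omega(1/\epsilon)}}$. Both bounds are attained, up to the constants and an additive error $1/n$, for log-concave posteriors with nonnegative means and variances at most one (the first once $k^*$ exceeds a constant). We also prove an unconditional limit. For log-concave posteriors on $[0,1]^n$ with $n$ polynomial in $s$, the best ratio obtainable from $s^\alpha$ posterior draws, $0<\alpha<1$, is asymptotically $\alpha$.

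## 1 Introduction

A trial with many treatments often has one practical purpose: to name a treatment and guarantee that its effect is large. Cortes-Gomez et al. [1] pursue this in two stages. The first screens the arms. The second divides its budget evenly among the survivors and reports the largest lower confidence bound. Keeping more arms improves the best survivor but widens every interval.

With a prior, choosing the survivors is a subset selection problem. The authors of [1] solve it greedily from posterior draws, derive the ratio $1-1/e$ from submodularity, and argue from maximum coverage that this ratio is optimal. Their hard priors are supported on the incidence vectors of a set system. An experimenter is more likely to use a correlated Gaussian prior, and the reduction says nothing about that case.

In this work, we ask what efficient screening can achieve for such priors. We make three contributions, all for certificates with a union bound over the survivors.

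First, we show under randomized ETH that, with Gaussian priors and outcomes, polynomial-time screening must lose a fraction $\Omega(1/\log k^*)$ of the optimal certificate. The exponent in the running time of any approximation scheme must be exponential in $1/\epsilon$. This is our main result. It also applies to the plain problem of choosing $k$ jointly Gaussian variables with the largest expected maximum.

Second, we verify that these bounds have the right order. We give matching algorithms for log-concave posteriors with nonnegative means and variances at most one.

Third, we determine the ratio obtainable from $s^\alpha$ draws of a bounded log-concave posterior on polynomially many arms.

### 1.1 Related work

The closest work is Section 3.3 of [1] and the hardness theorem in its appendix, which build on [2, 3]. For independent variables, maximizing the expected maximum of $k$ of them is NP-hard and has efficient approximation schemes [4, 5, 6]. In the schemes of [5, 6], the exponent of the input size does not depend on $\epsilon$. Our bound shows that Gaussian correlation makes this exponent exponential in $1/\epsilon$.

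Exact optimization for correlated variables was shown to be NP-hard in [7]. Paes Leme et al. [8] optimize a Gaussian expected maximum over the covariance matrix, whereas our covariance is fixed. Gaussian suprema can be sparsified [9, 10], but the sparsifiers of [9] shift the retained variables, which a trial cannot do. We know of no earlier lower bound of order $1/\log k$ for Gaussian or log-concave subset selection.

Our reduction borrows several ideas:

- Questions made of clause subsets, with soundness polynomially small in the number of questions, are due to Dinur and Manurangsi [11]. We prove the version we need by dependent random choice [12].
- Homology covers and their Hilbert space embeddings come from Arzhantseva, Guentner and Špakula [13].
- Bounding the expansion of small sets through the characters of a code is in the spirit of [14].
- Correlations of size $1-\Theta(1/\log k)$ form the extreme value regime of Hüsler and Reiss [15].

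The matching algorithms use a tail extrapolation in the style of Borell's lemma [16].

## 2 Introducing the Screening Problem

### 2.1 Problem Formulation

There are $n$ arms with means $\mu=(\mu_1,\dots,\mu_n)$. Outcomes are either $\mathrm{Bernoulli}(\mu_i)$ or $N(\mu_i,1)$, the two models used in [1]. Put $v=1/4$ in the first case and $v=1$ in the second.

After the first stage, the experimenter holds a posterior for $\mu$ and a remaining budget $s$. We treat this posterior as the input. Our hard instances, like those of [1], have an empty first stage, so their posterior is the prior.

A set $S\subseteq[n]$ of size $k$ is feasible if $1\le k\le s$. Each arm in $S$ receives $\lfloor s/k\rfloor$ samples, with average $\bar Y_i$. For a fixed $\delta\in(0,1)$, define
$$
\sigma_k^2=\frac{v}{\lfloor s/k\rfloor},\qquad c(k)=\sigma_k\sqrt{2\log(2k/\delta)},
$$
$$
f(S)=\mathbb E\max_{i\in S}\bar Y_i-c(|S|),\qquad g(S)=\mathbb E\max_{i\in S}\mu_i .
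$$
Thus $f(S)$ is the expected certificate. Let $f^*$ be its maximum over feasible sets, and let $k^*$ be the largest size of a maximizer. Logarithms are natural, and $x_+=\max(x,0)$.

**Definition 1. Ratio** - An algorithm has ratio $1-\epsilon$ on an instance if, with probability at least $2/3$, it returns a feasible $S$ with $f(S)\ge f^*-\epsilon f^*_+-1/n$.

The last term allows for simulation error. Algorithms may be randomized and may draw from the posterior. Polynomial time means polynomial in $n$ and $s$.

### 2.2 Certificate validity

Our radius has $\log(2k/\delta)$ where [1] has $\log(2/\delta)$. A correction is needed because the reported arm is selected using $\bar Y$. With $k$ equal Gaussian arms, the probability that the largest uncorrected bound is valid tends to zero as $k$ grows. With $c(k)$, all $k$ bounds hold simultaneously with probability at least $1-\delta$.

**Lemma 1.** *If $S$ is feasible and $|S|=k$, then $g(S)-c(k)\le f(S)\le g(S)$. If $k\ge7$, then $f(S)\le g(S)-c(k)/(4\log k)$. Also, $c(j)\le\sqrt{2j/k}\,c(k)$ for $j\le k$.*

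All proofs are in the appendix.

## 3 Finding the limits of prior-based screening

### 3.1 Constructing Hard Gaussian Priors

Randomized ETH states that, for some $a>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{aN})$. We use the following consequence of it, the sparsification lemma [17], and the PCP theorem with length $N\,\mathrm{polylog}\,N$ [18].

**Fact 1.** *Assume randomized ETH. There is $\epsilon_1>0$ such that no bounded-error algorithm with running time $2^{O(N^{63/64})}$ distinguishes satisfiable 3CNF formulas with $N$ clauses (YES) from those in which every assignment violates at least $\epsilon_1N$ clauses (NO).*

The obstacle to a reduction is geometric. Among $k$ standard Gaussians, two tend to be near the maximum together only if their correlation is $1-O(1/\log k)$. Constraints must therefore join nearby points, while most pairs of points stay far apart. Expanders, the usual constraint graphs in hardness proofs, cannot be arranged in this way. We use graphs that can, and in which small sets still expand.

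**Lemma 2.** *There are constants $B_0$ and $\eta\in(0,1)$ with the following property. For every large $m_0$, one can construct in time $2^{O(m_0)}$ an integer $m\in[m_0,2m_0]$ and a set $\Gamma\subseteq\{0,1\}^{3m}$ of size $m2^{2m+1}$ such that:*

1. *joining the points of $\Gamma$ at Hamming distance one gives a 6-regular graph;*
2. *each point of $\Gamma$ has at most $B_0^h$ points of $\Gamma$ at Hamming distance $h$;*
3. *every $A\subseteq\Gamma$ with $|A|<2^{-m/64}|\Gamma|$ has at least $\eta|A|$ outgoing edges.*

We place a two-player game on $\Gamma\times\Gamma$. By the third property, a labeling that is consistent along most edges uses few labels on most of a typical row or column. This gives a hard packing problem. Call two vectors *close* if their squared distance is at most $25$.

**Proposition 1.** *There are constants $B$ and $\epsilon_0\in(0,1)$ with the following property. From a 3CNF formula with $N$ clauses, $N$ large, one can compute in time $2^{O(N^{31/32})}$ an integer $K=N^{O(1)}$ and a family of vectors. The vectors have a common squared norm $Q=\Theta(\log N)$, nonnegative inner products and integer squared distances. Moreover:*

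- *In the YES case, there are $K$ vectors with no close pair, each having at most $B^h$ of the others at squared distance $25+h$, for every $h\ge1$.*
- *In the NO case, every subfamily with no close pair has size at most $(1-\epsilon_0)K$.*

We turn the vectors into Gaussian arms and take many independent copies. The budget is chosen so that a good design keeps about $K$ arms per copy. In the NO case it must then keep many close pairs, which are partly redundant.

**Theorem 1.** *Assume randomized ETH. There is $c_0>0$ such that the following hold for Gaussian outcomes and explicitly given centered Gaussian priors with unit variances and nonnegative correlations.*

*(a) No polynomial-time algorithm has ratio $1-c_0/\log k^*$ on all instances with sufficiently large $k^*$.*

*(b) No algorithm that takes $\epsilon$ as an input has ratio $1-\epsilon$ in time $(ns)^{O(2^{c_0/\epsilon})}$.*

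*(c) No polynomial-time algorithm, given any sufficiently large $k$, finds with probability $2/3$ a set of at most $k$ arms with $g(S)\ge(1-c_0/\log k)\max_{|S'|\le k}g(S')$.*

### 3.2 Matching the Lower Bound

**Assumption 1.** *The posterior is log-concave, and $\mathbb E\mu_i\ge0$ and $\operatorname{Var}\mu_i\le1$ for all $i$.*

This covers the instances of Theorem 1. It also covers every log-concave prior on $[0,1]^n$ after any first stage, since both likelihoods are log-concave. Under this assumption, an arm with a small marginal gain rarely beats the current set by much.

**Lemma 3.** *Under Assumption 1, let $A$ be a nonempty set of arms and $W=\mu_i-\max_{j\in A}\mu_j$. Suppose $g(A)\le R$ and $\mathbb EW_+\le\Delta$, where $R,\Delta>0$. Then for all $b>0$ and $h\ge0$,*
$$
\mathbb E(W-h)_+\le\Delta\,(\Delta/b)^{h/(R+b)} .
$$

We use the greedy scheme of [1], with gains measured by $g$. It grows a chain $G_1\subset G_2\subset\cdots$ one arm at a time and returns the feasible member with the best simulated certificate.

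**Theorem 2.** *There are absolute constants $C_0,k_0$ such that, under Assumption 1 and in either outcome model:*

*(a) greedy screening runs in polynomial time and has ratio $1-C_0/\log k^*$ whenever $k^*\ge k_0$;*

*(b) for every $\epsilon\in(0,1)$, ratio $1-\epsilon$ is achievable in time $(ns)^{2^{O(1/\epsilon)}}$.*

### 3.3 Limiting Posterior Draws

The error term stated in [1] depends on the number of posterior draws, but not on $n$ or $s$. For the certificates considered here, the number of draws must grow polynomially with $s$, even if computation is free.

**Theorem 3.** *Fix $0<\epsilon<\alpha<1$ and either outcome model. Consider log-concave posteriors on $[0,1]^n$, and algorithms that see the posterior only through $\lfloor s^\alpha\rfloor$ independent draws. For all large $s$:*

*(a) for every algorithm, there is a product prior with $n\le s^{O(1/\epsilon)}$ and $f^*\ge1/2$ on which its output satisfies $\mathbb Ef(S)\le(\alpha+\epsilon)f^*$;*

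*(b) if $n$ is at most a fixed power of $s$, a polynomial-time algorithm achieves $f(S)\ge(\alpha-\epsilon)f^*_+-s^{-\Omega(1)}$ with probability at least $1-1/s$.*

The lower bound hides good arms among decoys that differ from them only in the far upper tail.

## 4 Conclusion and Limitations

Under randomized ETH, the best polynomial-time ratio for Gaussian priors satisfying Assumption 1, with Gaussian outcomes, is $1-\Theta(1/\log k^*)$ for large $k^*$. Greedy screening attains this order.

The results are asymptotic. The constants $c_0$ and $C_0$ are far apart, and we make no claim about trials with a handful of arms. Theorem 1 uses Gaussian outcomes and far more candidate arms than survivors. Its reduction takes subexponential time, so it does not establish NP-hardness. We leave open the sharp constant, and whether the same bound follows from a weaker complexity assumption.

## A Proofs

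### A.1 Proof of Lemma 1

The lower bound is Jensen's inequality, conditionally on $\mu$.

Write $\xi_i=\bar Y_i-\mu_i$, $c=c(k)$, $\Lambda=\log(2k/\delta)$ and $\tau=c/(2\Lambda)$. Given $\mu$, each $\xi_i$ is sub-Gaussian with variance proxy $\sigma_k^2=c\tau$. Hence
$$
\mathbb E\big[e^{(\xi_i-c)/\tau}\mid\mu\big]\le e^{-\Lambda}=\frac{\delta}{2k}. \tag{1}
$$
Summing over $S$ and applying Jensen's inequality gives $\mathbb E\max_{i\in S}\xi_i-c\le-\tau\log(2/\delta)$. Thus $f(S)\le g(S)-\tau\log(2/\delta)$. For $k\ge7$,
$$
\tau\log(2/\delta)\ge\frac{c\log2}{2\log(2k)}\ge\frac c{4\log k}.
$$
The last claim follows from $\lfloor s/j\rfloor\ge\lfloor k/j\rfloor\lfloor s/k\rfloor\ge\frac k{2j}\lfloor s/k\rfloor$. ∎

### A.2 Proof of Lemma 2

For each prime $\ell\equiv1\pmod{20}$, the construction of [19] gives an explicit connected 6-regular graph on $m=\ell(\ell^2-1)/2$ vertices. Its second eigenvalue is at most $2\sqrt5$, and its girth is at least $2\log_5\ell\ge\frac13\log m$. By the prime number theorem for progressions, we can take $m\in[m_0,2m_0]$. Let $E$ be the edge set, so $|E|=3m$. Since $6-2\sqrt5\ge1$, every function $\psi$ on the vertices, with average $\bar\psi$, satisfies
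$$
\sum_p(\psi(p)-\bar\psi)^2\le\sum_{pq\in E}(\psi(p)-\psi(q))^2. \tag{2}
$$

Fix a vertex $p_0$. Identify $y\in\mathbb F_2^E$ with an edge set, and let $\partial y$ be the sum modulo two of its edges' endpoints. Define
$$
\Gamma_p=\{y:\partial y=p_0+p\},\qquad\Gamma=\bigcup_p\Gamma_p .
$$
Each $\Gamma_p$ is a coset of the cycle space, which has dimension $2m+1$. This gives the stated size.

**Property 1.** If $y\in\Gamma_p$, then $y+e\in\Gamma$ exactly when the edge $e$ is incident to $p$ or moves the other odd vertex so that the boundary again has the required form. In either case $y+e\in\Gamma_q$ for some $q$, which forces $\partial e=p+q$. So the neighbors of $y$ correspond exactly to the six edges at $p$.

**Property 2.** If $y\in\Gamma_p$ and $y'\in\Gamma$, then $y+y'$ is an edge-disjoint union of cycles and a possibly empty path starting at $p$. If it has $h$ edges, it has at most $3h/\log m$ cycles. Traverse the path and then the cycles. For each step, record its direction and whether it begins a new cycle. Also record the starting vertex of each cycle. There are at most $12^hm^{3h/\log m}=(12e^3)^h$ such records.

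**Property 3.** Choose $\eta\le1/100$ with $3H_2(26\eta)<1/64$, where $H_2$ is binary entropy. Suppose $A\ne\emptyset$ has fewer than $\eta|A|$ outgoing edges. For $\chi\in\mathbb F_2^E$, put
$$
\phi_\chi(p)=\sum_{y\in A\cap\Gamma_p}(-1)^{\chi\cdot y},\qquad w_\chi=\sum_p\phi_\chi(p)^2,\qquad \mathcal E_\chi=\sum_{e=pq\in E}\big(\phi_\chi(p)-(-1)^{\chi_e}\phi_\chi(q)\big)^2 .
$$
For uniform $\chi$, Parseval's identity shows that $\mathbb Ew_\chi=|A|$ and that $\mathbb E\mathcal E_\chi$ is the number of edges leaving $A$.

Call $\chi$ *smooth* if $w_\chi>0$ and $\mathcal E_\chi\le2\eta w_\chi$. The other characters contribute at most $|A|/2$ to $\mathbb Ew_\chi$. Since $w_\chi\le|A|^2$,
$$
\Pr(\chi\text{ is smooth})\ge\frac1{2|A|}. \tag{3}
$$

For smooth $\chi$, rescale $\phi_\chi$ to a function $\phi$ with $\sum_p\phi(p)^2=m$. By (2), the variance of $|\phi|$ over a uniform vertex is at most $2\eta$, so its average is at least $0.9$. Hence at most $2\eta m/0.4^2=12.5\eta m$ vertices have $|\phi|<1/2$.

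Consider an edge $e=pq$ with $\operatorname{sign}\phi(p)\operatorname{sign}\phi(q)\ne(-1)^{\chi_e}$, where $\operatorname{sign}0=1$. It either touches one of these vertices or contributes at least one to the rescaled $\mathcal E_\chi$. There are at most $75\eta m+2\eta m$ such edges. So $\chi$ is within Hamming distance $77\eta m$ of one of the $2^{m-1}$ cuts of the base graph. This gives
$$
\Pr(\chi\text{ is smooth})\le2^{m-1}\,2^{3mH_2(26\eta)}\,2^{-3m}.
$$
Together with (3), we get $|A|\ge2^{2m-3mH_2(26\eta)}\ge2^{-m/64}|\Gamma|$ for large $m$. ∎

### A.3 Proof of Proposition 1

**Step 1: questions and answers.** Let $b$ be the largest integer with $2^{32b}\le N$, and put $M=2^{16b}$. Split the clauses into $M^2$ blocks of size at most $2N/M^2$, indexed by $(r_1,r_2)\in\mathbb F_M^2$. Fix $P\subseteq\mathbb F_M$ of size $2^{-b}M$.

A *question* $x\in\mathbb F_M$ covers the blocks with $r_1+r_2x\in P$. For a random block, these events are pairwise independent over $x$, each with probability $2^{-b}$. By Chebyshev's inequality,
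$$
\text{any }h\text{ distinct questions leave at most }2^{b+1}N/h\text{ clauses uncovered.} \tag{4}
$$

An *answer* to $x$ is an assignment to the variables of the covered clauses that satisfies those clauses. Each question has at most $2^{O(2^{-b}N)}=2^{O(N^{31/32})}$ answers. Two answers are *consistent* if they agree on their common variables.

**Claim.** *Suppose two players each fix answers to some of the questions. In the NO case, they answer fewer than a $2^{-2b}$ fraction of all question pairs consistently.*

Suppose otherwise. Draw four independent uniform questions for the second player. Let $U$ be the set of questions whose first-player answers are consistent with all four second-player answers. By convexity, $\mathbb E|U|\ge M2^{-8b}=2^{8b}$.

Call a pair of first-player questions *bad* if fewer than $2^{8b}$ second-player questions are answered consistently with both. A bad pair lies in $U$ with probability at most $M^{-2}$. So $U$ contains at most $1/2$ a bad pair in expectation. Deleting one question from each bad pair, we find $2^{2b}$ questions with no bad pair among them.

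Consider two of these questions. If their answers disagree on a variable, no second-player question consistent with both covers a clause containing that variable. By (4), at most $2^{1-7b}N$ clauses contain a variable on which these two answers disagree.

Now give each variable its value in any one of the $2^{2b}$ answers that assigns it, and an arbitrary value if there is none. A violated clause is uncovered or contains a disputed variable. The number of violated clauses is therefore at most
$$
2^{1-b}N+2^{4b}\,2^{1-7b}N<\epsilon_1N
$$
for large $N$. This contradiction proves the claim.

**Step 2: the vectors.** Take $\Gamma$ from Lemma 2 with $16b\le m\le32b$. Since $M$ divides $|\Gamma|$, we can assign a question to each point of $\Gamma$, using all questions equally often.

A *site* is a pair $(y,y')\in\Gamma^2$, and $K=|\Gamma|^2$. Two sites at Hamming distance one are joined by a *link*. It is a row link if they share $y$, and a column link if they share $y'$. Each site has six links of each kind. Orient the links arbitrarily.

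A *label* of $(y,y')$ is a consistent pair $(a,a')$ of answers to the questions of $y$ and $y'$. For each site and label, form a vector with three groups of coordinates.

1. The first group lists the $6m$ bits of $(y,y')$, each minus $1/2$.
2. The second has one coordinate for each link and answer. The vector has an entry at $(e,a)$ for each row link $e$ of its site, and at $(e,a')$ for each column link $e$. The entry is $+1$ if the site is the tail of $e$ and $-1$ if it is the head. All other entries are zero.
3. The third consists of $2m+12$ ones.

Every vector has squared norm $Q=7m/2+24$. The third group accounts for at least half of $Q$, so all inner products are nonnegative. The squared distances are as follows.

| Pair of vectors | Squared distance |
|---|---|
| Same site | $12$ or $24$ |
| Linked sites, different answers in their common row or column | $25$ |
| Linked sites, equal answers in their common row or column | $27$ |
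| Sites at Hamming distance $h\ge2$ | $24+h$ |

The construction takes time $2^{O(N^{31/32})}$.

**Step 3: the YES case.** Label every site by restricting a satisfying assignment. No two of the resulting $K$ vectors are close. By Lemma 2, each site has at most $(h+1)B_0^h$ sites at Hamming distance $h$. The table then gives the required bound for a suitable constant $B$.

**Step 4: the NO case.** Put $\epsilon_0=\eta/26$. Suppose a subfamily with no close pair has more than $(1-\epsilon_0)K$ vectors. They occupy distinct sites, and linked occupied sites give equal answers in their common row or column.

Within each row, group the occupied sites into classes by their first answer. Call a class *large* if it has at least $2^{-m/64}|\Gamma|$ sites. Every row link that leaves a class ends at an unoccupied site, so there are at most $6\epsilon_0K$ such links in total. By property 3 of Lemma 2, at most $6\epsilon_0K/\eta$ sites belong to classes that are not large.

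The same holds for columns, grouped by their second answer. Hence at least $(1-\epsilon_0-12\epsilon_0/\eta)K\ge K/2$ sites belong to both a large row class and a large column class.

For each question, let the first player pick a uniform row with that question, then a uniform large class of that row if there is one, and give its answer. Let the second player do the same independently with columns. Each row or column has at most $2^{m/64}$ large classes. The expected fraction of consistently answered pairs is thus at least
$$
\tfrac12\,2^{-m/32}\ge2^{-b-1}\ge2^{-2b},
$$
contradicting the claim. ∎

### A.4 Proof of Theorem 1

**Step 1: the trial.** Let $z_i$ be the vectors from Proposition 1, and let $\kappa$ be a large constant chosen below. Take $J=\lceil e^{\kappa Q/2}/K\rceil$ independent copies of the process
$$
\mu_i=\langle z_i,Z\rangle/\sqrt Q,\qquad Z\sim N(0,I).
$$
These are the arms. Put $k=JK$, $L=\log k$ and $s=\lceil kL^2\rceil$. Then $k,s=N^{O(1)}$ and $n\le2^{O(N^{31/32})}$.

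Let $\bar\Phi$ be the standard normal tail, and define $t$ by $k\bar\Phi(t)=1$. All limits are as $N\to\infty$. We have $t^2\sim2L\sim\kappa Q$, and
$$
k\bar\Phi(t+r/t)\to e^{-r}\ \text{ for fixed }r,\qquad t\,c(j)\to2\sqrt\theta\ \text{ if }j/k\to\theta\in(0,\infty). \tag{5}
$$

We use three standard facts.

- The function $e^{u^2/2}\bar\Phi(u)$ is decreasing. In particular, a standard normal $X$ has $\mathbb E(X-u)_+\le\bar\Phi(u)/u$ for $u>0$.
- The distribution function $\exp(-we^{-r})$ has mean $\gamma+\log w$, where $\gamma$ is Euler's constant.
- Slepian's inequality [20]: lowering the covariances of a centered Gaussian vector, with the variances fixed, makes its maximum stochastically larger.

For standard normals $X,X'$ with correlation $\rho\ge0$ and for $u>0$,
$$
\bar\Phi\Big(u\sqrt{\tfrac{1-\rho}{1+\rho}}\Big)\le\Pr(X'>u\mid X>u)\le e^{-u^2(1-\rho)/4}. \tag{6}
$$
For the lower bound, write $X'=\rho X+\sqrt{1-\rho^2}X''$ with $X''$ independent of $X$. For the upper bound, use $\Pr(X+X'>2u)=\bar\Phi\big(u\sqrt{2/(1+\rho)}\big)$ and the first fact.

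Define
$$
\lambda=\bar\Phi(5\sqrt\kappa/2),\qquad\omega=\sum_{h\ge1}B^he^{-\kappa(25+h)/8},\qquad\zeta=\lambda\epsilon_0/12 .
$$
As $\kappa\to\infty$, we have $\lambda\to0$ and $\omega/\lambda=O(\sqrt\kappa\,e^{-\kappa/8})\to0$. The function $\log\theta-2\sqrt\theta$ increases strictly to its maximum $-2$ at $\theta=1$. We can therefore fix $\kappa$ so large that $e^{\kappa Q/2}\ge K$, $\omega<1/4$, $\log(1-\omega)\ge-\zeta$, and
$$
\log\theta-2\sqrt\theta\le-2-3\zeta\quad\text{for }0<\theta\le1-\epsilon_0/2. \tag{7}
$$

**Step 2: the YES case.** Let $S$ contain the $K$ promised arms of every copy, and put $H=t(\max_{i\in S}\mu_i-t)$. Two arms of one copy at squared distance $D$ have correlation $1-D/(2Q)$. By (6) and the second Bonferroni inequality, uniformly in $u\ge t-1$, the maximum within a copy exceeds $u$ with probability at least $(1-\omega-o(1))K\bar\Phi(u)$. Independence of the copies gives
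$$
\Pr(H\le r)\le\exp\big(-(1-\omega-o(1))\,k\bar\Phi(t+r/t)\big),\qquad r\ge-t .
$$

For $-t\le r\le0$, the first fact gives $k\bar\Phi(t+r/t)\ge e^{|r|/2}$. So $\Pr(H\le r)\le\exp(-e^{|r|/2}/2)$ on this range. The negative part of $H$ has second moment $O(t^4)$, so the event $H<-t$ contributes $o(1)$ to its mean, by Cauchy–Schwarz. Integrating the tails gives $\liminf\mathbb EH\ge\gamma+\log(1-\omega)$. By Lemma 1 and (5),
$$
t(f^*-t)\ge\gamma-2-\zeta-o(1). \tag{8}
$$

**Step 3: upper bounds.** Consider any sequence of instances and feasible sets $S$. Put $\theta=|S|/k$ and $\sigma=\sigma_{|S|}\le1$. By passing to subsequences, we may assume that $\theta$ converges in $[0,\infty]$.

The variables $X_i=\bar Y_i/\sqrt{1+\sigma^2}$ are jointly Gaussian and standard, with nonnegative correlations. Let $\nu=\mathbb E\max_{i\in S}X_i$. Then $0\le\nu\le\sqrt{2\log|S|}$ and
$$
f(S)=\sqrt{1+\sigma^2}\,\nu-c(|S|).
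$$
If $\theta$ is bounded, then $\sigma=O(1/L)$ and $f(S)=\nu-c(|S|)+o(1/t)$.

*Case 1: $\theta\to\infty$.* For $u=t+(\log\theta)/t$, the first fact gives $|S|\bar\Phi(u)\le1$, and hence $\nu\le u+1/u$. Since $\sqrt{1+\sigma^2}\le1+\sigma/2$ and $\sigma\nu\le c(|S|)$, we have $f(S)\le\nu-c(|S|)/2$. Also $c(|S|)\ge\sqrt{2L|S|/s}$. Therefore
$$
t(f(S)-t)\le\log\theta+1-(1-o(1))\sqrt\theta\to-\infty .
$$

*Case 2: $\theta\to0$.* For any fixed $\theta'>0$, compare with $\lceil\theta'k\rceil$ independent normals using Slepian's inequality. This gives $\limsup t(\nu-t)\le\gamma+\log\theta'$. So again $t(f(S)-t)\to-\infty$.

These two cases apply to both YES and NO instances. Combined with (8), they show that $k^*=\Theta(k)$ in the YES case.

*Case 3: the limit is positive and finite, and the instances are NO instances.* Write $\theta$ for the limit. In each copy, take a maximal matching of close pairs within $S$. At most $(1-\epsilon_0)K$ arms per copy are unmatched. So the number of matched pairs is at least $\big((\theta-1+\epsilon_0)_+/2-o(1)\big)k$.

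Matched variables $X_i$ have correlation at least $\rho_0=(1-25/(2Q))/(1+\sigma^2)$. Lower these correlations to $\rho_0$ and all others to zero. Call the resulting vector $X'$, and put $H'=t(\max_iX_i'-t)$.

For $u=t+r/t$ with $r$ fixed, $u^2(1-\rho_0)/(1+\rho_0)\to25\kappa/4$. By (6), the maximum of a matched pair exceeds $u$ with probability at most $(2-\lambda+o(1))\bar\Phi(u)$. Independence and (5) give
$$
\liminf\Pr(H'\le r)\ge\exp(-we^{-r}),\qquad w=\theta-\tfrac\lambda2(\theta-1+\epsilon_0)_+ .
$$
Moreover, $\Pr(H'>r)\le(|S|/k)e^{-r}$ for $r\ge0$, so we may pass to the limit superior of the means. By Slepian's inequality,
$$
\limsup t(f(S)-t)\le\gamma+\log w-2\sqrt\theta .
$$
If $\theta\ge1-\epsilon_0/2$, then $w\le\theta(1-\lambda\epsilon_0/4)=\theta(1-3\zeta)$. Otherwise (7) applies. In both situations the right side is at most $\gamma-2-3\zeta$.

The three cases show that NO instances satisfy
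$$
t(f^*-t)\le\gamma-2-3\zeta+o(1). \tag{9}
$$

**Step 4: deciding the formula.** Put $\epsilon=\zeta/(4L)$. On YES instances $n\ge k$, and Lemma 1 gives $f^*\le\sqrt{2\log s}\sim t$. By (8), an algorithm with ratio $1-\epsilon$ returns, with probability at least $2/3$, a set with
$$
t(f(S)-t)\ge\gamma-2-\tfrac32\zeta-o(1).
$$
We can estimate $f(S)$ within $o(1/t)$ by simulation in polynomial time. By (9), comparing with the threshold $\gamma-2-2\zeta$ distinguishes YES from NO.

For (a), YES instances have $\log k^*\ge L/2$. If $c_0\le\zeta/8$, the assumed algorithm therefore has ratio $1-\epsilon$ on them. The total time is $2^{O(N^{31/32})}$, contradicting Fact 1.

For (b), we have $2^{c_0/\epsilon}\le k^{4c_0/\zeta}\le N^{1/64}$ when $c_0$ is small enough. The total time is then $2^{O(N^{63/64})}$, again contradicting Fact 1.

For (c), repeat Steps 2 and 3 with $\sigma=0$, no radius and $\theta\le1$. The optimum of $t(g(S)-t)$ is at least $\gamma-\zeta-o(1)$ in the YES case. In the NO case it is at most $\gamma+\log(1-\lambda\epsilon_0/2)+o(1)\le\gamma-6\zeta+o(1)$. The same test, with threshold $\gamma-2\zeta$, applies. ∎

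### A.5 Proof of Lemma 3

The variable $W$ is a concave function of $\mu$, so $h\mapsto\Pr(W\ge h)$ is log-concave. Marginals of log-concave functions are log-concave [21], so
$$
\varphi(h)=\mathbb E(W-h)_+=\int_0^\infty\Pr(W\ge h+u)\,du
$$
is log-concave too. Since $\mathbb EW\ge-R$, we have $\varphi(-R-b)\ge b$. Log-concavity at the points $-R-b$, $0$ and $h$ gives
$$
\Delta\ge\varphi(0)\ge b^{h/(h+R+b)}\,\varphi(h)^{(R+b)/(h+R+b)} .
$$
Rearranging proves the lemma. ∎

Below we combine Lemma 3 with the elementary bound
$$
g(A\cup S)\le g(A)+h+\sum_{i\in S}\mathbb E\Big(\mu_i-\max_{j\in A}\mu_j-h\Big)_+,\qquad h\ge0. \tag{10}
$$

### A.6 Proof of Theorem 2

Let $\Delta_j=\max_i[g(G_j\cup\{i\})-g(G_j)]$, which is nonincreasing in $j\ge1$. Suppose each greedy step gains at least $\Delta_j-\rho$, where $\rho\ge0$ is the simulation error. We show that every feasible $S$ of size $k\ge k_0$ satisfies
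$$
F:=\max_{j\le k}\,[g(G_j)-c(j)]\ge f(S)-\frac{C_0f(S)_+}{\log k}-k^2\rho. \tag{11}
$$
Write $R=g(S)$, $c=c(k)$ and $L=\log k$. We take $k_0$ large throughout.

**Step 1: choosing a prefix.** Lemma 1 gives $F\ge-c(1)\ge-c/(8L)$ and $f(S)\le R-c/(4L)$. So (11) holds if $R\le k^2\rho$ or $c\ge8LR$. Assume neither holds.

Put $y=\max(1,cL/R)\le8L^2$, and let $j$ be the largest power of two not exceeding $k/y^2$. Then $j\ge k/(2y^2)\ge\sqrt k$ and $c(j)\le\sqrt2R/L$. If $g(G_j)>R$, then (11) follows from $R\ge f(S)_+$. So assume $g(G_j)\le R$.

**Step 2: tails above the prefix.** Let $\ell\in[4,j]$ be a power of two. Since $(\ell-1)(\Delta_\ell-\rho)\le R$, we have $\Delta_\ell\le2R/\ell\le R/\sqrt\ell$. Put $\lambda_\ell=(\log\ell)/(4R)$. Lemma 3 with $b=R$ gives, for every arm $i$,
$$
\mathbb E\Big(\mu_i-\max_{G_\ell}\mu-h\Big)_+\le\Delta_\ell e^{-\lambda_\ell h}.
$$

Let $u_\ell=\ell\Delta_\ell\lambda_\ell$, so $u_4<1$. If $2\ell\le j$, apply (10) to $G_\ell$ and $G_{2\ell}\setminus G_\ell$ with $h=(\log u_\ell)_+/\lambda_\ell$. This gives
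$$
\ell(\Delta_{2\ell}-\rho)\le g(G_{2\ell})-g(G_\ell)\le\frac{1+(\log u_\ell)_+}{\lambda_\ell}.
$$
Since $\lambda_{2\ell}\le\frac32\lambda_\ell$ and $2\ell\rho\lambda_{2\ell}\le1$, we get $u_{2\ell}\le4+3(\log u_\ell)_+$. By induction, $u_j\le12$.

Now set $W_i=\mu_i-\max_{G_j}\mu$. Using $\lambda_j\ge L/(8R)$, we obtain
$$
\sum_{i\in S}\mathbb E(W_i-h)_+\le192\,y^2\,\frac RL\,e^{-hL/(8R)}. \tag{12}
$$
Taking $h=R/4$ in (10) and (12) shows that $F\ge R/2$. We may therefore assume $f(S)\ge R/2$.

**Step 3: second-stage noise.** Use $\xi_i$, $\Lambda$ and $\tau$ from A.1, and note that $c-\tau\ge c/2$. Pointwise,
$$
\max_{i\in S}\bar Y_i-c\le\max_{G_j}\mu-\tau+\sum_{i\in S}(W_i+\xi_i-c+\tau)_+ .
$$
Each summand is at most
$$
(\xi_i-c+\tau)_++(W_i)_+\mathbf 1\{\xi_i>c/4\}+(W_i-c/4)_+ .
$$
We bound the expected sum of each of these three terms.

- By $x_+\le\tau e^{x/\tau-1}$ and (1), the first contributes at most $\tau$.
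- We have $\Pr(\xi_i>c/4\mid\mu)\le e^{-\Lambda/16}\le k^{-1/16}$. By (12), the second contributes at most $192y^2k^{-1/16}R/L=O(R/L)$.
- By (12), the third contributes at most $192y^2e^{-cL/(32R)}R/L$. This is $O(R/L)$ by the definition of $y$.

Thus $f(S)\le g(G_j)+O(R/L)$. Since $c(j)\le\sqrt2R/L$ and $R\le2f(S)$, this proves (11).

**Step 4: the algorithms.** All the maxima that we simulate have variance $O(n)$. Polynomially many draws therefore suffice, with probability at least $2/3$, to achieve $\rho=1/(2n^3)$ and to estimate every feasible $f(G_j)$ within $1/(4n)$. Part (a) follows from (11) and Lemma 1.

For (b), also estimate $f$ on every feasible set of size at most $\max(k_0,e^{C_0/\epsilon})$, and return the best set found. Either an optimal set is among these, or (11) gives the required ratio. ∎

### A.7 Proof of Theorem 3

Put $L=\log s$.

**(a)** Let $\beta=4/\epsilon$. The arms have independent means $x/L$, where $x\in[0,L]$. For a *good* arm, $x$ has density proportional to $e^{-x}$. For a *decoy*, it has density proportional to $e^{-x-\beta(x-\alpha L)_+}$. Both densities are log-concave.

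Form $k=\lfloor s/L^2\rfloor$ blocks of $D=\lceil s^{4\beta+3}\rceil$ arms. Choose a prior at random by making one uniformly chosen arm in each block good.

A good arm has $x>L-4\log L$ with probability at least $(L^4-1)/s$. Also $c(k)=O(L^{-1/2})$. Keeping the good arms therefore shows that $f^*\ge1-o(1)$.

A decoy has $\Pr(x>\alpha L+u)\le2e^{-\beta u}$. Taking $u=2L/\beta$ and a union bound shows that every feasible set of decoys satisfies
$$
f(S)\le g(S)\le\alpha+\epsilon/2+2/s .
$$

It remains to show that the algorithm rarely keeps a good arm. Fix a block, and let $T$ be the sum of $(x-\alpha L)_+$ over all draws of its good arm. The good law is stochastically smaller than a standard exponential, so
$$
\mathbb Ee^{T/2}\le(1+s^{-\alpha})^{s^\alpha}\le e,\qquad\Pr(T>4L)\le e/s^2 .
$$

Compare with the experiment in which the same hidden index is chosen, but all arms in this block are decoys. On the event $T\le4L$, the likelihood ratio is at most $e^{\beta T}\le s^{4\beta}$. In the comparison experiment, the output is independent of the hidden index, so it contains that index with probability at most $s/D$. The algorithm therefore keeps this block's good arm with probability at most $(e+1)/s^2$.

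A union bound over the blocks, together with $f\le1$, gives $\mathbb Ef(S)\le\alpha+\epsilon/2+o(1)$ on average over the random prior. Some fixed prior satisfies the same bound, which proves (a).

**(b)** Put $\alpha'=\alpha-\epsilon/2$ and $m=\min(n,\lfloor s^{\alpha'}\rfloor)$. Let $\hat g$ be the empirical version of $g$, with $\hat g(\emptyset)=0$. Return the set $S$ obtained by $m$ greedy steps on $\hat g$. We have $c(m)=s^{-\Omega(1)}$, so the claim follows from Lemma 1 if $m=n$. Assume $m<n$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/s$, all sets of size at most $m$ satisfy
$$
|\hat g-g|=O\Big(\sqrt{m\log(ns)/s^\alpha}\Big)=s^{-\Omega(1)}.
$$

Let $j=\lfloor m/L\rfloor$. Let $A$ be the set obtained by $j$ exact greedy steps on $g$, and put $R=g(A)$. The standard greedy bound for monotone submodular functions [2] gives $\hat g(S)\ge(1-e^{-m/j})\hat g(A)$. Hence $f(S)\ge R-s^{-\Omega(1)}$.

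If $R=0$, all means vanish and we are done. Otherwise, every marginal gain at $A$ is at most $R/j$. Apply Lemma 3 and (10) with
$$
\Delta=\frac Rj,\qquad b=\frac RL,\qquad h=(R+b)\,\frac{\log(sL/j)}{\log(j/L)} .
$$
Every feasible $S'$ then satisfies $g(S')\le R+h+R/L=(1/\alpha'+o(1))R$. By Lemma 1, $R\ge(\alpha-\epsilon)f^*_+$ for large $s$, which proves (b). ∎
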